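\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{hyp}{Hypothesis}

\newcommand{\R}{\mathbf R}
\newcommand{\Cx}{\mathbf C}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Tor}{\mathbf T}
\newcommand{\E}{\mathbf E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf T}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{\bf\Large Cluster-and-Conquer for Gaussian Time Series\\ without Mixing or Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
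We study one-step forecasting of $n$ Gaussian time series that fall into unknown, mutually independent clusters of size at most $m$. We give a polynomial-time cluster-and-conquer forecaster that works from a single trajectory. When each cluster is a non-explosive vector autoregression of order $d$, its average excess error on every series is $\mathrm{poly}(m,d,\log(nT\kappa))/T$ times the innovation variance, once the sample size $T$ exceeds the same polynomial. Here $\kappa$ bounds the coefficients, the initial values, and the noise covariance and its inverse. Unit roots and cointegration are allowed, and no separation between clusters is required. The result follows from a theorem for Gaussian processes whose spectra are regular away from a few frequencies. For bounded regularity parameter, that theorem gives the rate $(md)^2/T$ up to logarithmic factors. Under a hardness hypothesis for negative-spike sparse PCA, the exponent of $m$ in this rate is optimal for polynomial-time forecasters over that class, although a forecaster that knows the clusters has error linear in $m$.
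\end{abstract}

\section{Introduction}

A forecaster who holds many time series must decide which histories to use for each of them. Using only a series' own past discards whatever the others know about it. Using all $n$ series at $d$ lags means fitting $nd$ coefficients per equation, which is hopeless when $n$ far exceeds the number $T$ of observations. Pathak, Sen, Rao, Erichson, Jordan and Dhillon~\cite{pathak} proposed a compromise called cluster-and-conquer: summarize each series, cluster the summaries, and fit one vector autoregression (VAR) per cluster. They found it competitive with deep forecasting models.

Their guarantee concerns a surrogate regression problem with independent samples, an isotropic design and well-separated cluster centers. They leave actual time series to future work. Each of the three conditions excludes data of interest. Trending and seasonal series do not mix within the sample. Series that are worth grouping tend to be nearly collinear. Unrelated series can have identical individual dynamics. This leads to the question we study: \emph{if the series form small independent clusters, can an efficient algorithm forecast almost optimally from one short trajectory, whether or not the clusters can be identified?}

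For Gaussian linear dynamics the answer is yes. Our \emph{main contributions} are as follows.
\begin{itemize}
\item[(i)] For non-explosive Gaussian VARs with independent hidden clusters of size at most $m$, we attain relative excess error $\mathrm{poly}(m,d,\log(nT\kappa))/T$ in time $n^2T^{O(1)}$, once $T$ exceeds the same polynomial (Corollary~\ref{cor:var}). The scale and conditioning of the parameters enter only through $\log\kappa$. There is no dependence on a mixing time, a separation or a minimum signal strength. This covers the non-explosive Gaussian instances of the generative model in the appendix of~\cite{pathak}.
\item[(ii)] More generally, each cluster may be a trend plus a stationary Gaussian process whose spectrum is regular away from a few frequencies. For every series whose stationary part has an order-$d$ conditional mean, the rate is $(md)^2/T$, up to a polynomial in the regularity parameter and logarithms (Theorem~\ref{thm:main}).
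\item[(iii)] In the class of (ii), the factor $m^2$ cannot be lowered to $m^{2-\eta}$ in polynomial time, assuming that negative-spike sparse PCA is hard (Theorem~\ref{thm:lower}). This holds at every polynomially bounded sample size $T\ge m^2$.
\end{itemize}
The exponents of our polynomials are universal but large, and we make no claim about practical performance.

\medskip\noindent\textbf{Notation.}
Frequencies lie in $\Tor=\R/\Z$, and $e(\omega)=e^{2\pi\mathrm i\omega}$. The length of an arc $I$ is $|I|$, and $\Theta(w)$ is the closed $w$-neighborhood of $\Theta\subset\Tor$. A filter $\psi(\omega)=\sum_k\psi_ke(-k\omega)$ acts on sequences by $(\psi x)_t=\sum_k\psi_kx_{t-k}$, and $\|\psi\|_2^2=\sum_k|\psi_k|^2$. For a set $I$ of times or of grid frequencies, $\langle x,y\rangle_I=\sum_Ix\bar y$ and $\|x\|_I^2=\langle x,x\rangle_I$. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to positive universal constants.

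\section{Related Work}

\paragraph{Forecasting with clusters.}
The closest work is~\cite{pathak}, whose three-stage design we keep. Other methods use clusters to share a model among similar series~\cite{bandara,ma}. Selection of a hidden block structure from independent Gaussian samples is studied in~\cite{devijver}.

\paragraph{Sparse and non-mixing autoregression.}
A clustered VAR is sparse, so the Lasso applies. The bounds of Basu and Michailidis~\cite{basu} require stability and depend polynomially on the extremes of the spectral density. Selection methods have since been analyzed with unit roots~\cite{wijler,mei,huang}, under structural and eigenvalue conditions on the predictors. Least squares can dispense with mixing~\cite{simchowitz,ghai}, at a cost polynomial in $n$. Exponential weights give sparsity bounds without conditions on the design~\cite{gerchinovitz}, but no polynomial-time implementation is known. To our knowledge, no earlier polynomial-time method handles the whole class in (i) with a sample size polynomial in $m$, $d$, $\log n$ and $\log\kappa$.

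\paragraph{Ill-conditioned designs.}
Kelner, Koehler, Meka and Rohatgi~\cite{kelner} give efficient sparse regression for certain ill-conditioned designs with independent samples. They also test efficiently whether a sparse Gaussian graphical model is empty. The principle that a near-dependence among few variables forces a visible pairwise correlation underlies our clustering step too. They, and independently Buhai, Ding and Tiegel~\cite{buhai}, reduce negative-spike sparse PCA to sparse regression. Our lower bound places their reduction inside a narrow frequency band.

\paragraph{Tools.}
Independence tests for time series are classical~\cite{haugh,shao}. Ours is a Hotelling statistic justified by sign symmetry, as in Eaton and Efron~\cite{eaton}. The idea that narrowband signals are reproduced by filters of small norm comes from adaptive denoising~\cite{juditsky}. Our treatment of recursive least squares follows~\cite{laiwei,zhdanov}.

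\section{Cluster-and-Conquer Framework}

We observe the series up to time $T$ and then issue one-step forecasts for times $T+1,\dots,2T$. We say \emph{cluster} for a block of the true partition and \emph{group} for a block built by the algorithm. Each of the three steps of~\cite{pathak} has to change.

\begin{itemize}
\item\textbf{Local step.} Autoregression parameters need not carry any information about clusters. If one white noise is a delayed copy of another, all univariate parameters are zero. We summarize each series by its tapered Fourier transform instead.

\item\textbf{Clustering step.} We merge two groups whenever a test finds dependence between them on some arc of frequencies, and we repeat. Repetition matters. Suppose that $X_{2,t}=X_{1,t}+\gamma\xi_t$ with $\gamma$ tiny, and that $X_{3,t}$ is $\xi_{t-1}$ plus noise. Then $X_3$ looks independent of each of the other two series until they have been merged. The test is self-normalized, because independent persistent series can have large sample correlations~\cite{yule}.

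\item\textbf{Global step.} A group can miss a large predictable signal that occupies only a few frequencies. For example, a series may inherit a seasonal component from its cluster while many unrelated series oscillate at the same frequency. We do not try to find the source. We flag the frequency bands in which the group's own spectrum has a spike, and add sinusoids from those bands to the group's VAR.
\end{itemize}

\section{Theoretical Results}

\noindent\textbf{Model.} We observe $X_t=Y_t+U_t\in\R^n$ for $t\ge1-d$, where $d\ge1$. The process $(Y_t)_{t\in\Z}$ is centered, stationary and Gaussian. The \emph{trend} $U$ is a function of $(Y_t)_{t\le0}$, and may be deterministic. For $S\subset[n]$ and $t\ge1$ let
\[
X^S_t=(X_{j,t-l})_{j\in S,\ 0\le l\le d},\qquad p_S=|S|(d+1),\qquad p=m(d+1),
\]
and define $Y^S_t$ and $U^S_t$ in the same way. To avoid rounding, $T$ is a multiple of $16$.

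\subsection{Algorithm}

The inputs are $m,d,T$, a failure probability $\delta\in(0,1/2)$, and the bounds $R,\kappa\ge1$ in the assumptions below. For a large universal constant $C_0$, put
\[
A=\frac{nT\kappa}{\delta},\quad L=\lceil C_0(R+\log A)\rceil,\quad \rho=A^{-100},\quad H=p^2L^{12},\quad w_0=\frac{8L}{T},\quad w_1=\frac HT .
\]
We suppose throughout that $T\ge p^2L^{30}$.

For $1/T\le w\le1/2$, let $q$ be the least odd integer with $q\ge2/w$, and define
\[
k_w(\omega)=c_w\Big(\frac{\sin\pi q\omega}{q\sin\pi\omega}\Big)^L,\qquad\text{with $c_w>0$ chosen so that }\int_\Tor k_w^2=1 .
\]
This is a real trigonometric polynomial of degree at most $2L/w$. By Cauchy--Schwarz, $c_w^2\le4L/w+1$. Outside $[-w,w]$ we have $|k_w|\le c_w4^{-L}$.

Divide $\Tor$ into equal arcs, called \emph{bands}, of length $w_3\in[L^9w_1,2L^9w_1]$. Divide each band into $L^4$ equal \emph{slots} of length $w_2=w_3/L^4$. For a slot $b$, let $B_b$ be the convolution of its indicator with $k_{w_2}^2$. These filters are nonnegative, sum to $1$, and have degree at most $\ell=\lfloor4L/w_2\rfloor\le T/16$.

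\begin{alg}\label{alg}\emph{Cluster-and-conquer from one trajectory.}
\begin{enumerate}
\item \emph{Transform.} For each series and its lags, and each grid frequency $\omega\in T^{-1}\Z/\Z$, compute the coordinates of
\[
Z^S(\omega)=\big(k_{w_0}(\cdot-\omega)X^S\big)_{3T/4}.
\]
\item \emph{Merge.} For groups $S,S'$ let $z_\omega=\mathrm{vec}\big(Z^S(\omega)Z^{S'}(\omega)^*\big)$. For an arc $I$ of grid frequencies let
\[
D_I(S,S')=\sup_{Q\ne0}\frac{|\sum_{\omega\in I}Q^*z_\omega|^2}{\rho\|Q\|_2^2+\sum_{\omega\in I}|Q^*z_\omega|^2}.
\]
Start from singletons. While there are two groups with $|S|+|S'|\le m$ and $\max_ID_I(S,S')>p_Sp_{S'}L^7$, merge them.
\item \emph{Forecast.} For each group $S$ and $t=T+1,\dots,2T$, compute
\[
E_b(t)=\sum_{\tau=T/2}^{t-\ell-1}(B_bX^S)_\tau(B_bX^S)_\tau^* .
\]
Permanently flag a band $J$ if one of its slots $b$ violates
\begin{equation}\label{eq:flag}
E_b(t)\preceq L^{-2}\Big(\rho\,\mathrm{Id}+\sum_{b'\subset J}E_{b'}(t)\Big).
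\end{equation}
Let $v_\tau$ list the lags $X_{j,\tau-l}$ for $j\in S$ and $1\le l\le d$, together with $\cos2\pi\omega\tau$ and $\sin2\pi\omega\tau$ for all $\omega\in(3T)^{-1}\Z/\Z$ within distance $w_2$ of a currently flagged band. For $i\in S$, output $\widehat X_{i,t}=\widehat\theta^\T v_t$, where $\widehat\theta$ minimizes
\[
\rho\|\theta\|_2^2+\sum_{\tau=T/2}^{t-1}(X_{i,\tau}-\theta^\T v_\tau)^2 .
\]
\end{enumerate}
\end{alg}

The forecast for time $t$ uses only data before $t$. The statistic $D_I$ equals $s^*(\rho\,\mathrm{Id}+\sum_Iz_\omega z_\omega^*)^{-1}s$ with $s=\sum_Iz_\omega$. Each merge creates at most $n$ new pairs, so $O(n^2)$ pairs are tested. The algorithm therefore takes $n^2T^{O(1)}$ arithmetic operations.

\subsection{Overview of Guarantees}

\begin{as}\label{as:clusters}
There is an unknown partition of $[n]$ into clusters of size at most $m$. The restrictions of $Y$ to the clusters are mutually independent.
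\end{as}

\begin{as}\label{as:regular}
Each cluster $\cC$ has an unknown nonempty set $\Theta\subset\Tor$ of at most $R$ \emph{singular frequencies} with two properties.
\begin{itemize}
\item[(a)] For every $a\in\Cx^{p_\cC}$, the spectral measure $\mu_a$ of $a^*Y^\cC_t$ has a density $g_a$ off $\Theta$, and
\[
\sup_Ig_a\le R\,\frac{\mu_a(I)}{|I|}\qquad\text{for every arc $I$ with }R|I|\le\dist(I,\Theta).
\]
\item[(b)] The trends $U_j$, $j\in\cC$, satisfy a fixed linear recurrence of order at most $R$. Its characteristic roots have the form $\lambda=|\lambda|e(\vartheta)$ with $|\lambda|\le1$ and $\vartheta\in\Theta$.
\end{itemize}
\end{as}

\begin{as}\label{as:range}
For all $j$ and $1-d\le t\le3T$, we have $\Var Y_{j,t}\le\kappa^2$ and $|U_{j,t}|\le\kappa$.
\end{as}

Assumption~\ref{as:regular}(a) says that narrow spikes occur only near $\Theta$. It places no lower bound on the spectrum, and it allows atoms and long-memory poles on $\Theta$. Part (b) covers polynomial trends, seasonal terms and transients. We show in Appendix~\ref{app:other} that every stable VAR satisfies (a) with $R=O(p^2)$, however close its roots are to the unit circle.

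Call a series $i\in\cC$ \emph{autoregressive} if
\begin{equation}\label{eq:ar}
Y_{i,t}=\sum_{j\in\cC}\sum_{l=1}^d\beta_{jl}Y_{j,t-l}+\eps_t,\qquad\|\beta\|_2\le\kappa,\qquad\sigma_i^2:=\Var\eps_t\ge\kappa^{-2},
\end{equation}
where $\eps_t$ is independent of $(Y_s)_{s<t}$. Our benchmark is $X^\star_{i,t}=X_{i,t}-\eps_t$. This is the best forecast for someone who knows the model, the trend and the entire past. Given the past, any other forecast $\widehat X_{i,t}$ has mean squared error $\sigma_i^2+(\widehat X_{i,t}-X^\star_{i,t})^2$.

The analysis follows the algorithm. We first show that groups never cross clusters. We then show that the signal a group misses is small except near $\Theta$. Finally we show that the flagged sinusoids capture the rest.

Assumptions~\ref{as:clusters}--\ref{as:range} are in force through Theorem~\ref{thm:main}. A quantity is \emph{negligible}, written $\negl$, if its size is at most $A^Ce^{-cL}$. An event holds \emph{with high probability} (whp) if its complement has negligible probability. The constant $C_0$ is chosen last, so negligible quantities are smaller than any fixed power of $1/A$ that we use, and $L$ exceeds all other constants. We take union bounds over $A^C$ events without comment. We replace $\Theta$ by $\Theta\cup-\Theta$, so that $\Theta$ is symmetric and $|\Theta|\le L$. An arc $I$ is \emph{remote} if $\dist(I,\Theta)\ge L|I|/2$.

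\subsection{Validity of the Merges}

\begin{lem}\label{lem:valid}
Whp every group formed by Algorithm~\ref{alg} is contained in a cluster.
\end{lem}

Fourier coefficients at separated frequencies are nearly independent and symmetric, whatever their variances. So for sets in different clusters, $D_I$ is controlled by projections of random sign vectors. The proof is in Appendix~\ref{app:cluster}.

\subsection{The Signal That a Group Misses}

Fix an autoregressive series $i$, with cluster $\cC$ and final group $S_0$, and write $\sigma=\sigma_i$. The part of~\eqref{eq:ar} that the group cannot see is
\[
f_t=\sum_{j\in\cC\setminus S_0}\sum_{l=1}^d\beta_{jl}Y_{j,t-l}.
\]
For the analysis only, divide $\Tor$ into equal \emph{cells} of length in $[w_1,2w_1]$. A cell is \emph{good} if its distance from $\Theta$ is at least $Lw_1$. Good cells are remote. Their union $G$ consists of at most $L$ arcs, and $\Tor\setminus G\subset\Theta(2Lw_1)$. Let $Y^G$ be the part of the spectral representation of $Y$ carried by $G$, and define $f^G$ by using $Y^G$ in place of $Y$.

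\begin{prop}\label{prop:missed}
Whp, $\|f^G\|^2_{[1,3T]}\lesssim\sigma^2L^3H$.
\end{prop}

This is the central estimate. Since no further merge occurred, the contributions of the other groups of $\cC$ are nearly orthogonal on each good cell. They cannot hide a large signal by cancelling one another. Each of them is also nearly orthogonal to the residual of series $i$, and so their sum is small. No claim is made about $f-f^G$, which can be very large. The proof is in Appendix~\ref{app:cluster}.

\subsection{Regression per Group}

The next three lemmas bound the dimension, the bias and the leverage of the regression in Step 3.

\begin{lem}\label{lem:flags}
Whp no remote band is ever flagged for $S_0$. Hence $O(L^2)$ bands are flagged, and $v_\tau$ has dimension $O(L^{11}H)$.
\end{lem}

\begin{lem}\label{lem:bias}
Whp, for every $t\in(T,2T]$, the features in use at time $t$ satisfy
\[
\min_\theta\Big\{\rho\|\theta\|_2^2+\sum_{\tau=T/2}^t(X^\star_{i,\tau}-\theta^\T v_\tau)^2\Big\}\lesssim\sigma^2L^{12}H .
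\]
\end{lem}

\begin{lem}\label{lem:leverage}
Whp, for every $t\in(T,2T]$, the features in use at time $t$ satisfy
\[
v_tv_t^\T\preceq\rho\,\mathrm{Id}+\sum_{\tau=T/2}^{t-1}v_\tau v_\tau^\T .
\]
\end{lem}

Together they give our main guarantee. All four results are proved in Appendix~\ref{app:global}.

\begin{theo}[Forecasting with hidden clusters]\label{thm:main}
Suppose that Assumptions~\ref{as:clusters}--\ref{as:range} hold. Let $p=m(d+1)$ and $L=\lceil C_0(R+\log(nT\kappa/\delta))\rceil$, and suppose that $T\ge p^2L^{30}$. Then with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\frac1T\sum_{t=T+1}^{2T}(\widehat X_{i,t}-X^\star_{i,t})^2\le\sigma_i^2\,\frac{p^2L^{30}}{T}
\]
simultaneously for all autoregressive series $i$.
\end{theo}

For vector autoregressions, no spectral condition and no stationarity need be assumed.

\begin{cor}[Non-explosive clustered VARs]\label{cor:var}
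Let $X_t=\sum_{l=1}^d\Gamma_lX_{t-l}+\xi_t$ for $t\ge1$, with $\xi_t$ i.i.d.\ $\mathsf N(0,\Sigma)$ and deterministic initial values bounded by $\kappa$ in absolute value. Suppose that:
\begin{itemize}
\item $\Gamma_1,\dots,\Gamma_d$ and $\Sigma$ are block diagonal for one unknown partition into blocks of size at most $m$;
\item the companion matrix has spectral radius at most $1$;
\item $\|\Gamma_l\|_{\rm op}\le\kappa$ for all $l$, and $\kappa^{-2}\mathrm{Id}\preceq\Sigma\preceq\kappa^2\mathrm{Id}$.
\end{itemize}
There is a universal $C_1$ such that the following holds with $\Lambda=(md\log(nT\kappa/\delta))^{C_1}$. If $T\ge\Lambda$, then Algorithm~\ref{alg}, with inputs depending only on $n,m,d,T,\kappa,\delta$, satisfies with probability at least $1-\delta$
\[
\frac1T\sum_{t=T+1}^{2T}\big(\widehat X_{i,t}-\E[X_{i,t}\mid X_s,\ s<t]\big)^2\le\Sigma_{ii}\,\frac{\Lambda}{T}\qquad\text{for all }i\in[n].
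\]
\end{cor}

Roots on the unit circle may be complex or repeated. The error is measured against the innovation variance, even when the series themselves grow. The proof is in Appendix~\ref{app:other}.

\section{A Computational Lower Bound}

When $U=0$, ridge regression on the true cluster has average excess error $O(\sigma_i^2pL^2/T)$, as we note at the end of Appendix~\ref{app:global}. Theorem~\ref{thm:main} loses a further factor of $p$. We now give evidence that a factor of $m$ must be lost. Fix $\alpha\in(0,1/2)$ and let $m=\lceil n^\alpha\rceil$.

\begin{hyp}\label{hyp}
Let $x\in\R^n$ be uniform among vectors with $m$ entries equal to $\pm m^{-1/2}$ and all other entries zero. For every $\eta>0$, no randomized polynomial-time algorithm, given $\lfloor m^{2-\eta}\rfloor$ independent samples from $\mathsf N(0,\Xi)$, distinguishes $\Xi=\mathrm{Id}$ from $\Xi=\mathrm{Id}-(1-m^{-4})xx^\T$ with error probability $o(1)$.
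\end{hyp}

This is negative-spike sparse PCA, with the spike at distance $m^{-4}$ from its critical value. Low-degree evidence for an $m^2$ sample barrier in this problem is given in~\cite{kelner,buhai}. The hypothesis is unproved.

\begin{theo}\label{thm:lower}
Assume Hypothesis~\ref{hyp}. Let $R$ be a sufficiently large universal constant, let $\eta\in(0,1)$, and let $T=T(n)\ge m^2$ be polynomially bounded and computable in time $n^{O(1)}$. No randomized polynomial-time forecaster has the following property for all large $n$. For every model satisfying Assumptions~\ref{as:clusters}--\ref{as:range} with $d=1$, $\kappa=m$ and $U=0$, and for every autoregressive series $i$, with probability at least $2/3$,
\[
\frac1T\sum_{t=T+1}^{2T}(\widehat X_{i,t}-X^\star_{i,t})^2\le\sigma_i^2\,\frac{m^{2-\eta}}T .
\]
\end{theo}

For these parameters $L=O(\log n)$, so Theorems~\ref{thm:main} and~\ref{thm:lower} agree on the exponent of $m$. The hard instances confine all useful information to a band that narrows as $T$ grows, which is why more data does not close the gap. The proof is in Appendix~\ref{app:other}.

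\section{Conclusions}

Independent Gaussian clusters with non-explosive autoregressive dynamics can be exploited for forecasting in polynomial time, at rate $1/T$, without being recovered. It is enough to merge groups while dependence can be certified. What remains is either small or narrowband, and a narrowband signal can be extrapolated from its own past.

Several limits remain. We use Gaussianity and exact independence between clusters, and the running time is quadratic in $n$. The hard instances of Theorem~\ref{thm:lower} are not finite-order VARs, so the best polynomial in Corollary~\ref{cor:var} is not determined.

\appendix

\section{Auxiliary results}

Fix a cluster $\cC$. We use three standard concentration inequalities~\cite{blm}, each valid for $x\ge1$ outside an event of probability $2e^{-x}$.
\begin{itemize}
\item An $s$-Lipschitz function of a standard Gaussian vector is within $Cs\sqrt x$ of its mean.
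\item The same holds for a convex $s$-Lipschitz function of independent uniform signs.
\item A polynomial of degree two in Gaussian variables is within $Cx$ standard deviations of its mean.
\end{itemize}
In particular, a centered Gaussian variable of negligible variance is whp negligible. We apply this coordinatewise to filtered copies of $Y^\cC$. It then holds for all linear combinations with coefficients at most $A^C$, including those that depend on the data.

\begin{lem}[Filters]\label{lem:filters}\leavevmode
\begin{itemize}
\item[(a)] Let $\psi$ be a filter with $|\psi|\le T$ that is negligible on $\Theta(L^5/T)$. If $(\psi U^\cC)_t$ involves only times in $[T/4,3T]$, then it is negligible.
\item[(b)] For $L^3/T\le w\le L^{-3}$ there is a filter $N$, the \emph{notch of width $w$}, with the following properties. The filter $1-N$ uses only lags $1,\dots,T/8$. We have $|N|\le2$ and $\|1-N\|_2^2\lesssim L^2w$. Finally, $N$ is negligible on $\Theta(w)$, and $(NU^\cC)_t$ is negligible for $t\in[T/4,3T]$.
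\end{itemize}
\end{lem}

\begin{proof}
Write $z=e(-\omega)$. For $L^3/T\le\gamma\le1/2$ let
\[
\phi(z)=\frac{1-z}{1-(1-\gamma)z}=1-\frac{\gamma z}{1-(1-\gamma)z}.
\]
On $|z|\le1$ we have $|\phi|\le2/(2-\gamma)\le1+\gamma$. On $|z|\le1+\gamma/2$ the denominator has modulus at least $\gamma/2$, and $|\phi|\le3$. Call a function \emph{tame} if it is analytic and bounded by $e^{CL^2}$ on this larger disc. By Cauchy's estimate, the absolute values of its Taylor coefficients of order at least $T/8$ sum to at most $e^{-cL^3}$.

Let $\chi(z)=\prod_\lambda(1-\lambda z)$, with the product over the roots of the recurrence. Set $U^\cC_t=0$ outside $[1,3T]$. Up to time $3T$, the sequence $\chi U^\cC$ is supported on $[1,R]$, and its entries are at most $2^R\kappa$. Hence
\begin{equation}\label{eq:tame}
(\Psi\chi U^\cC)_t\text{ is negligible for tame $\Psi$ and }t\in[T/4,3T].
\end{equation}
Let $N_0(z)=\prod_\lambda\phi(\lambda z)$. Then $N_0/\chi$ is tame, because $(2/\gamma)^R\le T^R\le e^{L^2}$.

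(a) Take $\gamma=L^3/T$. For $0\le r\le1$ and $|x|\le1/2$ we have $|1-re(x)|\ge2|x|$. Off $\Theta(L^5/T)$, each factor of $N_0$ is therefore within $L^{-2}$ of $1$, and $|1-N_0|\le1/2$. Everywhere on $\Tor$ we have $|1-N_0|\le3$. Put $P=(1-N_0)^{j_0}$ with $j_0=\lfloor c'L\rfloor$. If $c'$ is a small enough constant, then $\psi P$ is negligible on all of $\Tor$, and so $\psi PU^\cC$ is negligible by Parseval's identity. Also $1-P=N_0\sum_{j<j_0}(1-N_0)^j$ is $\chi$ times a tame function. So~\eqref{eq:tame} handles $\psi(1-P)U^\cC$.

(b) Take $\gamma=20w$ and $N=N_0\prod_{\vartheta\in\Theta}\phi(e(\vartheta)z)^L$. There are at most $2L^2$ factors, so $N$ and $N/\chi$ are tame, and $|N|\le1+CL^2w$ on $\Tor$. The constant coefficient is $1$, so $\|1-N\|_2^2=\|N\|_2^2-1\lesssim L^2w$. If $|\omega-\vartheta|\le w$, then $|\phi(e(\vartheta)z)|\le2\pi w/\gamma<1/3$, and thus $|N(\omega)|\le2\cdot3^{-L}$. The claim about $U^\cC$ is~\eqref{eq:tame}. Truncating $N$ at lag $T/8$ changes all these quantities negligibly.
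\end{proof}

For an arc $I$, let $I^+$ and $I^-$ be obtained by adding and removing a piece of length $|I|/L$ at each end.

\begin{lem}[Remote arcs]\label{lem:remote}
If $I$ is remote, then $\sup_{I^+}g_a\le L\mu_a(I)/|I|$ and $\mu_a(I^+)\le2\mu_a(I^-)$ for all $a$.
\end{lem}

\begin{proof}
Since $L\ge8R$, Assumption~\ref{as:regular}(a) applies to $I^+$ and gives $\sup_{I^+}g_a\le R\mu_a(I^+)/|I|$. Thus $\mu_a(I^+\setminus I^-)\le(4R/L)\mu_a(I^+)\le\mu_a(I^+)/2$. Both claims follow.
\end{proof}

\begin{lem}[Uniform norm bounds]\label{lem:net}
Let $u(a)$ be centered, jointly Gaussian complex vectors that depend real-linearly on $a\in\Cx^{p_\cC}$. Let $|a|$ be a Euclidean seminorm. Suppose that $\E|x^*u(a)|^2\le s^2|a|^2$ for all unit vectors $x$, and that $M^2\ge s^2pL^2$.
\begin{itemize}
\item[(a)] If $r\in\{2,4\}$ and $\E\|u(a)\|_r\lesssim M|a|$ for all $a$, then whp $\|u(a)\|_r\lesssim M|a|$ for all $a$.
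\item[(b)] If $\E\|u(a)\|_2^2\asymp M^2|a|^2$ for all $a$, then whp $\|u(a)\|_2\asymp M|a|$ for all $a$.
\end{itemize}
\end{lem}

\begin{proof}
Almost surely $u$ vanishes on the null space of the seminorm, so we may assume that it is a norm. For $|a|=1$, the quantity $\|u(a)\|_r$ is an $s$-Lipschitz function of a standard Gaussian vector. In particular its variance is at most $s^2$. Take a net of the unit sphere with small constant radius and $e^{Cp}$ points. Whp every point of the net has deviation at most $Cs\sqrt{pL}\le CM/\sqrt L$. The triangle inequality extends the upper bound to the sphere, and then the lower bound.
\end{proof}

\section{Proofs for the clustering step}\label{app:cluster}

Let $\tilde k$ equal $k_{w_0}$ on $[-w_0,w_0]$ and zero elsewhere, and put $\tilde Z^S(\omega)=(\tilde k(\cdot-\omega)Y^S)_{3T/4}$. By Lemma~\ref{lem:filters}(a), whp
\begin{equation}\label{eq:ideal}
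Z^\cC(\omega)=\tilde Z^\cC(\omega)+\negl\qquad\text{whenever }\dist(\omega,\Theta)>2L^5/T .
\end{equation}
Whp all these vectors have norm at most $A^C$, so their products also agree up to negligible errors.

Let $|\omega|$ be the distance from $\omega$ to $0$. The parts of a real stationary Gaussian process carried by disjoint symmetric sets of frequencies are independent. So the vectors $\tilde Z^\cC(\omega)$ are independent along any set of frequencies whose values $|\omega|$ are more than $2w_0$ apart. The grid can be divided into $O(L)$ such sets, which we call \emph{classes}.

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Fix subsets $S,S'$ of two different clusters and an arc $I$. Put $q=p_Sp_{S'}$. Set aside the $O(L^6)$ grid frequencies within $2L^5/T$ of a singular frequency of either cluster. Let $I'$ consist of the remaining frequencies of $I$ in one class, and define $\tilde z_\omega$ from $\tilde Z$ as $z_\omega$ was defined from $Z$.

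The vectors $\tilde Z^S(\omega)$, $\omega\in I'$, are independent, symmetric, and independent of $\tilde Z^{S'}$. So $(\tilde z_\omega)_{I'}$ has the same law as $(\varsigma_\omega\tilde z_\omega)_{I'}$, where the $\varsigma_\omega$ are fresh uniform signs. Conditionally on $\tilde z$,
\[
\sup_Q\frac{|\sum_{I'}\varsigma_\omega Q^*\tilde z_\omega|^2}{\sum_{I'}|Q^*\tilde z_\omega|^2}=\|\Pi\varsigma\|_2^2,
\]
where $0/0=0$ and $\Pi$ is an orthogonal projection of rank at most $q$. The function $\|\Pi\varsigma\|_2$ is convex and $1$-Lipschitz, with mean at most $\sqrt q$. The supremum is therefore $O(qL)$ except with probability $2e^{-qL}$. Since $q\ge|S|+|S'|$, this permits a union bound over all $S$, $S'$, arcs and classes.

Now sum over the classes and the frequencies set aside, using Cauchy--Schwarz and~\eqref{eq:ideal}. For all unit $Q$,
\[
\Big|\sum_IQ^*z_\omega\Big|^2\lesssim(qL^2+L^6)\sum_I|Q^*z_\omega|^2+\negl .
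\]
Hence $D_I(S,S')\le qL^7$. By induction on the merges, no group crosses clusters.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:missed}]
Write $u_a(\omega)=a^*\tilde Z^\cC(\omega)$. The first two steps hold uniformly in $a$, so they can be applied to the groups that the data produce.

\medskip\noindent\emph{Step 1: norms on a cell.} We claim that whp, for all $a$ and all good cells $K$,
\begin{equation}\label{eq:cell}
\|u_a\|_K^2\asymp T\mu_a(K),\qquad\sum_K|u_a|^4\lesssim\frac{L^2}H\|u_a\|_K^4 .
\end{equation}
Use the seminorm $|a|^2=\mu_a(K)/|K|$. The cell contains $\asymp H$ grid points, and $w_0\le|K|/L$. By Lemma~\ref{lem:remote}, each $u_a(\omega)$ with $\omega\in K$ has variance at most $L|a|^2$. It is correlated with $O(L)$ others, so we may take $s^2=CL^2$ in Lemma~\ref{lem:net}.

Since $k_{w_0}^2$ has degree less than $T$,
\begin{equation}\label{eq:unity}
\sum_{\omega\in T^{-1}\Z/\Z}k_{w_0}(\nu-\omega)^2=T\qquad\text{for all }\nu\in\Tor .
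\end{equation}
So $\E\|u_a\|_K^2$ lies between $T\mu_a(K^-)/2$ and $T\mu_a(K^+)$, and is $\asymp H|a|^2$. Also $\E\sum_K|u_a|^4\lesssim HL^2|a|^4$. Apply Lemma~\ref{lem:net}(b) with $M^2=H$, and Lemma~\ref{lem:net}(a) with $r=4$ and $M^2=L\sqrt H=pL^7$. This proves~\eqref{eq:cell}.

\medskip\noindent\emph{Step 2: the innovation stays nearly orthogonal to the past on $G$.} The innovation $\eps_t$ is a linear function of $Y^\cC_t$. Let $\tilde\eps(\omega)$ be the same function of $\tilde Z^\cC(\omega)$. As $\eps$ is white, $\tilde\eps(\omega)$ has variance at most $\sigma^2$, and whp $|\tilde\eps(\omega)|^2\lesssim L\sigma^2$ on the grid. We claim that whp, for all $a$ supported on lags $1,\dots,d$ with $\|a\|_2\le\kappa$,
\begin{equation}\label{eq:orth}
|\langle u_a,\tilde\eps\rangle_G|\lesssim\sigma\sqrt{L^3H}\sqrt{T\mu_a(G)}+\negl .
\end{equation}

The inner product has mean $T\int\Phi\,d\mu_{a\eps}$, where $\mu_{a\eps}$ is the cross-spectral measure and
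\[
\Phi(\nu)=\frac1T\sum_{\omega\in G}\tilde k(\nu-\omega)^2 .
\]
This mean need not vanish, since $\Phi$ is not causal. We compare $\Phi$ with the notch $N_1$ of width $2Lw_1$. That filter is causal, so
\[
\int N_1\,d\mu_{a\eps}=\E\big[(N_1a^*Y^\cC)_t\,\eps_t\big]=0 .
\]
By~\eqref{eq:unity}, $0\le\Phi\le1$, and $1-\Phi$ is negligible off $\Theta(3Lw_1)$. Therefore $\|\Phi-N_1\|_2^2\lesssim L^3w_1$. Let $G^+$ be the union of the arcs $K^+$ over good cells. Off $G^+$, the function $\Phi$ vanishes and $N_1$ is negligible. Lemma~\ref{lem:remote} gives $\mu_a(G^+)\le2\mu_a(G)$. By Cauchy--Schwarz for spectral measures, the mean has modulus at most
\[
T\sigma\|\Phi-N_1\|_2\sqrt{\mu_a(G^+)}+\negl,
\]
which is within the bound~\eqref{eq:orth}.

For the fluctuation, each term $u_a(\omega)\overline{\tilde\eps(\omega)}$ has second moment at most $3\sigma^2\E|u_a(\omega)|^2$ and is independent of all but $O(L)$ others. The variance of the sum is thus $O(L\sigma^2T\mu_a(G))$. Apply the tail bound for quadratic polynomials to each vector of a basis that is orthonormal for the form $a\mapsto\mu_a(G)$. By Cauchy--Schwarz, whp the fluctuation is $O(\sigma\sqrt{pL^3}\sqrt{T\mu_a(G)})$ for all $a$. This proves~\eqref{eq:orth}.

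\medskip\noindent\emph{Step 3: the other groups do not cancel.} By Lemma~\ref{lem:valid}, $\cC$ is a union of final groups $S_0,S_1,\dots$. Put $p_j=p_{S_j}$, so that $\sum_jp_j\le p$. For $j\ge1$, let $\tilde f_j$ be $u_a$ with $a$ the restriction of $\beta$ to $S_j$, and let $\tilde f=\sum_{j\ge1}\tilde f_j$. By~\eqref{eq:ar}, $\tilde f_0:=\tilde\eps+\tilde f$ is a linear function of $\tilde Z^{S_0}$. All the coefficient vectors have norm at most $2\kappa$.

No two final groups meet the merging criterion. Take $Q$ of rank one in the definition of $D_I$ and use~\eqref{eq:ideal}. For $j\ne l$ and every arc $I\subset G$, this gives
\begin{equation}\label{eq:nomerge}
|\langle\tilde f_j,\tilde f_l\rangle_I|\le\sqrt{p_jp_lL^7}\,\|\tilde f_j\tilde f_l\|_I+A^{-40}.
\end{equation}
On a good cell, \eqref{eq:cell} gives $\|u_au_{a'}\|_K\lesssim LH^{-1/2}\|u_a\|_K\|u_{a'}\|_K$. Hence
\[
\sum_{\substack{j,l\ge1\\ j\ne l}}|\langle\tilde f_j,\tilde f_l\rangle_K|
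\lesssim\frac{L^{9/2}}{\sqrt H}\Big(\sum_{j\ge1}\sqrt{p_j}\,\|\tilde f_j\|_K\Big)^2+A^{-38}
\le L^{-3/2}\sum_{j\ge1}\|\tilde f_j\|_K^2+A^{-38}.
\]
It follows that
\begin{equation}\label{eq:nocancel}
\sum_{j\ge1}\|\tilde f_j\|_K^2\le2\|\tilde f\|_K^2+A^{-30}.
\end{equation}

\medskip\noindent\emph{Step 4: their sum is small.} Let $F=\|\tilde f\|_G$. We show that $F^2\lesssim\sigma^2L^3H$. We may assume that $F\ge\sigma\ge1/A$, which lets us absorb the additive errors. By~\eqref{eq:cell} and~\eqref{eq:nocancel},
\[
\sum_{j\ge1}\|\tilde f_0\tilde f_j\|_G^2
\lesssim\sum_{K\text{ good}}\Big(L\sigma^2+\frac{L^2}H\|\tilde f\|_K^2\Big)\sum_{j\ge1}\|\tilde f_j\|_K^2
\lesssim L\sigma^2F^2+\frac{L^2}HF^4 .
\]
Sum~\eqref{eq:nomerge} for the pairs $(0,j)$, over $j\ge1$ and over the at most $L$ arcs of $G$. Cauchy--Schwarz gives
\[
|\langle\tilde f_0,\tilde f\rangle_G|\lesssim pL^4\Big(\sqrt L\,\sigma F+\frac{L}{\sqrt H}F^2\Big)=pL^{9/2}\sigma F+\frac{F^2}L .
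\]
By~\eqref{eq:orth} and~\eqref{eq:cell}, $|\langle\tilde\eps,\tilde f\rangle_G|\lesssim\sigma\sqrt{L^3H}\,F$. Since $F^2=\langle\tilde f_0,\tilde f\rangle_G-\langle\tilde\eps,\tilde f\rangle_G$, we conclude that $F\lesssim\sigma\sqrt{L^3H}$.

It remains to return to the time domain. The vector $(a^*(Y^G)^\cC_t)_{1\le t\le3T}$ has covariance of operator norm at most $\sup_Gg_a\le L\mu_a(G)/w_1$. Apply Lemma~\ref{lem:net}(a) with $|a|^2=\mu_a(G)$, $s^2=LT/H$ and $M^2=T$. Whp the squared norm of this vector is $O(T\mu_a(G))$ for all $a$. For the coefficient vector of $f$, this is $O(F^2)$ by~\eqref{eq:cell}.
\end{proof}

\section{Proofs for the global step}\label{app:global}

We work on the events of Lemma~\ref{lem:valid} and Proposition~\ref{prop:missed}. In particular $S_0\subset\cC$.

\begin{proof}[Proof of Lemma~\ref{lem:flags}]
We claim that whp, for every remote band $J$, every slot $b\subset J$ and all $\|a\|_2\le1$,
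\begin{align}
T\mu_a(J)&\lesssim\sum_{b'\subset J}\|B_{b'}a^*X^\cC\|^2_{[5T/8,7T/8]}+\negl,\label{eq:bandlow}\\
\|B_ba^*X^\cC\|^2_{[T/2,2T]}&\lesssim L^{-3}T\mu_a(J)+\negl.\label{eq:bandup}
\end{align}
By Lemma~\ref{lem:filters}(a), we may replace $X$ by $Y$ at negligible cost. We may also set each $B_b$ to zero at distance more than $w_2$ from $b$. The modified filters of $J$ are supported in $J^+$. Their squares sum to at most $1$ everywhere, and to at least $1/5$ on $J^-$.

Take $|a|^2=\mu_a(J)$. By Lemma~\ref{lem:remote}, we may take $s^2=L/w_3$ in Lemma~\ref{lem:net}. The same lemma shows that the sum in~\eqref{eq:bandlow} has mean $\asymp T|a|^2$, and that the left side of~\eqref{eq:bandup} has mean $O(Tw_2L/w_3)|a|^2=O(L^{-3}T)|a|^2$. Since $Tw_3\ge pL^6$, Lemma~\ref{lem:net} applies with $M^2=T$ and with $M^2=L^{-3}T$. This proves the claim.

The window of $E_b(t)$ contains $[5T/8,7T/8]$ and lies in $[T/2,2T]$. So~\eqref{eq:flag} always holds for remote bands. Each singular frequency makes $O(L)$ bands non-remote, and each flagged band contributes $O(Tw_3)=O(L^9H)$ features.
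\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let
\[
r_\tau=X_{i,\tau}-\sum_{j\in S_0}\sum_{l=1}^d\beta_{jl}X_{j,\tau-l}=\eps_\tau+f^G_\tau+u_\tau .
\]
The sequence $u$ defined by this equation is $f-f^G$ plus a linear combination of the coordinates of $U^\cC$. Thus $X^\star_{i,\tau}$ is a combination of the lags of $S_0$, plus $f^G_\tau+u_\tau$. Proposition~\ref{prop:missed} controls $f^G$. Split $u=u'+u''$, where $u'$ is the sum of $B_bu$ over the slots of the bands that are unflagged at time $t$.

\medskip\noindent\emph{The unflagged part, up to time $t-\ell-1$.} In this paragraph norms are over $[T/2,t-\ell-1]$. Call a slot \emph{near} if its distance from $\Theta$ is at most $2w_2$. There are at most $6L$ near slots. For any other slot, $B_b$ is negligible on $\Theta(w_2)$, which contains both $\Tor\setminus G$ and $\Theta(L^5/T)$. So $B_bu$ is negligible for such a slot.

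The variance of $(B_b\eps)_\tau$ is at most $\sigma^2w_2$. Whp, for every slot,
\[
\|B_b(\eps+f^G)\|^2\lesssim\sigma^2(LTw_2+L^3H)\lesssim\sigma^2L^6H .
\]
In an unflagged band, apply~\eqref{eq:flag} to the coefficient vector of $r$ and sum over the near slots. Since $6L\cdot L^{-2}\le1/2$, the total of $\|B_br\|^2$ over these slots is at most $4\kappa^2\rho$ plus its total over the other slots of the band. The latter total is $O(\sigma^2L^{10}H)$. So $\|B_bu\|^2\lesssim\sigma^2L^{10}H$ for each near slot of an unflagged band, and
\[
\|u'\|^2_{[T/2,t-\ell-1]}\lesssim\sigma^2L^{12}H .
\]

\medskip\noindent\emph{The unflagged part, up to time $t$.} The flags do not cover the last $\ell+1$ steps, but $u'$ cannot grow much in that time. The notch $N_1$ of width $2Lw_1$ is negligible off $G$ and makes the trend negligible. So $N_1u$ is negligible on $[T/4,3T]$. Filters commute, so $N_1u'$ is negligible on $[3T/4,2T]$. For $\tau$ in this range we have $u'_\tau=((1-N_1)u')_\tau+\negl$, and Cauchy--Schwarz gives
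\[
\|u'\|^2_{[T/2,\tau]}\le(1+CL^3w_1)\|u'\|^2_{[T/2,\tau-1]}+\negl .
\]
Because $w_2\ge L^5w_1$, we have $(\ell+1)L^3w_1\lesssim1$. Hence $\|u'\|^2_{[T/2,t]}\lesssim\sigma^2L^{12}H$.

\medskip\noindent\emph{The flagged part.} Expand $u$ on $[1,3T]$ in a discrete Fourier series of period $3T$. Whp $|u_\tau|\le A^4$ on this window, so the coefficients have $\ell_2$ norm at most $A^4$. On $[T/2,2T]$, the sequence $u''$ is obtained by multiplying the coefficient at $\omega$ by the sum of $B_b(\omega)$ over the slots of flagged bands. This multiplier lies in $[0,1]$, and it is negligible at distance more than $w_2$ from the flagged bands. Up to a negligible error, $\mathrm{Re}\,u''$ is therefore a combination of the sinusoids in $v_\tau$, with coefficients of norm at most $A^4$.

Let $\theta$ consist of these coefficients and the restriction of $\beta$ to $S_0$. Then $\rho\|\theta\|_2^2\le\sigma^2$, and $X^\star_{i,\tau}-\theta^\T v_\tau=\mathrm{Re}(f^G_\tau+u'_\tau)+\negl$. The lemma follows.
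\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leverage}]
Let $\|\theta\|_2=1$ and $y_\tau=\theta^\T v_\tau$. Then $y_\tau$ is $a^\T X^\cC_\tau$, for some $\|a\|_2\le1$, plus a sum of sinusoids. By Lemma~\ref{lem:flags} and the symmetry of $\Theta$, their frequencies lie in $\Theta((L/2+2)w_3)$.

Let $\Omega$ be the union of the bands at distance at least $Lw_3$ from $\Theta$. These bands are remote, and their filters $B_b$ are negligible at the frequencies of the sinusoids. By~\eqref{eq:bandlow}, Parseval's identity and $\sum_bB_b^2\le1$,
\[
T\mu_a(\Omega)\lesssim\sum_b\|B_by\|^2_{[5T/8,7T/8]}+\negl\le\|y\|^2_{[T/2,T]}+\negl .
\]

Let $N_2$ be the notch of width $2Lw_3$. It is negligible off $\Omega$, and it makes the sinusoids and the trend negligible. Also $\|1-N_2\|_2^2\lesssim L^3w_3\lesssim L^{-6}$. Expand the Gaussian vector $(N_2Y^\cC)_t$ in at most $p$ uncorrelated coordinates. This shows that whp, for all $\|a\|_2\le1$,
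\[
|a^\T(N_2Y^\cC)_t|^2\lesssim pL\int|N_2|^2d\mu_a\lesssim pL\,\mu_a(\Omega)+\negl .
\]
Writing $y_t=(N_2y)_t+((1-N_2)y)_t$, we obtain
\[
y_t^2\le C\Big(\frac{pL}T+L^{-6}\Big)\|y\|^2_{[T/2,t-1]}+\negl\le\|y\|^2_{[T/2,t-1]}+\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First fix a nonrandom set $S\subset\cC$ and a nonrandom family $\cF$ of non-remote bands. Let $v_\tau$ be the corresponding features, of dimension $q\lesssim L^{11}H$. For any response sequence $y$, put
\[
V_\tau=\rho\,\mathrm{Id}+\sum_{s=T/2}^{\tau-1}v_sv_s^\T,\qquad h_\tau=v_\tau^\T V_\tau^{-1}v_\tau,\qquad P_\tau(y)=v_\tau^\T V_\tau^{-1}\sum_{s=T/2}^{\tau-1}v_sy_s .
\]
The ridge identity~\cite{zhdanov} states that, for all sequences and all $t$,
\begin{equation}\label{eq:ridge}
\sum_{\tau=T/2}^t\frac{(y_\tau-P_\tau(y))^2}{1+h_\tau}=\min_\theta\Big\{\rho\|\theta\|_2^2+\sum_{\tau=T/2}^t(y_\tau-\theta^\T v_\tau)^2\Big\}.
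\end{equation}

Apply it to $y=\eps$, compare with $\theta=0$, and write $\Delta_\tau=P_\tau(\eps)$. With sums over $[T/2,2T]$,
\[
\sum\frac{\Delta_\tau^2}{1+h_\tau}\le2\sum\frac{\eps_\tau\Delta_\tau}{1+h_\tau}+\sum\frac{\eps_\tau^2h_\tau}{1+h_\tau}.
\]
Whp all observations are at most $A^C$ in size, and $\max_\tau\eps_\tau^2\lesssim L\sigma^2$. Then $\sum h_\tau/(1+h_\tau)\le\log\det(V_{2T+1}/\rho)\lesssim qL$, so the last sum is $O(\sigma^2qL^2)$.

The variables $\Delta_\tau$ and $h_\tau$ are functions of $(Y_s)_{s<\tau}$. The Gaussian exponential martingale and Markov's inequality give, except with probability $e^{-x}$,
\[
\sum\frac{\eps_\tau\Delta_\tau}{1+h_\tau}\le\frac14\sum\frac{\Delta_\tau^2}{(1+h_\tau)^2}+2\sigma^2x .
\]
Therefore
\begin{equation}\label{eq:noise}
\sum\frac{\Delta_\tau^2}{1+h_\tau}\lesssim\sigma^2(qL^2+x).
\end{equation}
There are at most $2^{m+CL^2}$ pairs $(S,\cF)$. Taking $x=m+L^3$, we find that whp the left side of~\eqref{eq:noise} is $O(\sigma^2L^{13}H)$ for all of them at once.

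By Lemma~\ref{lem:flags}, the interval $(T,2T]$ splits into $O(L^2)$ phases, and in each phase the algorithm uses one such pair. Within a phase, linearity gives
\[
\widehat X_{i,t}-X^\star_{i,t}=\Delta_t+\big(P_t(X_i^\star)-X^\star_{i,t}\big),
\]
and $h_t\le1$ by Lemma~\ref{lem:leverage}. Bound the first term by~\eqref{eq:noise}. Bound the second by~\eqref{eq:ridge} and Lemma~\ref{lem:bias}, applied at the last time of the phase. Each phase contributes $O(\sigma^2L^{13}H)$ to the sum of squared errors. The total is $O(\sigma^2p^2L^{27})$, which is at most $\sigma^2p^2L^{30}$. A union bound over $i$ leaves a negligible failure probability, which is less than $\delta$.
\end{proof}

If $U=0$ and the cluster is known, take $S=\cC$, $\cF=\emptyset$ and $x=L$. The minimum in Lemma~\ref{lem:bias} is then at most $\rho\kappa^2$, and the proof of Lemma~\ref{lem:leverage} is unchanged. So~\eqref{eq:noise} gives total excess error $O(\sigma^2pL^2)$.

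\section{Other deferred proofs}\label{app:other}

We use a Nikolskii inequality. If $P\ge0$ is a trigonometric polynomial of degree at most $q\ge1$, and $|I|\le1/(4q)$, then
\begin{equation}\label{eq:nik}
\sup_IP\lesssim\frac{q^2}{|I|}\int_IP .
\end{equation}
To see this, substitute $x=\tan\pi(\omega-\omega_I)$, where $\omega_I$ is the midpoint of $I$. Then $(1+x^2)^qP$ is a polynomial in $x$ of degree at most $2q$. Both $(1+x^2)^q$ and the Jacobian are $\asymp1$ on $I$. By Markov's inequality for derivatives, the polynomial exceeds half its maximum on a fraction $\gtrsim q^{-2}$ of the interval.

\begin{proof}[Proof of Corollary~\ref{cor:var}]
Here $A=nT\kappa/\delta$ refers to the parameters of the corollary.

\medskip\noindent\emph{Damping.} Replace $\Gamma_l$ by $(1-\gamma)^l\Gamma_l$, where $0\le\gamma\le1/2$. This multiplies the eigenvalues of the companion matrix by $1-\gamma$. The damped companion matrix $M$ of a cluster has dimension at most $p$. Expanding a power of its Schur form gives
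\begin{equation}\label{eq:power}
\|M^t\|_{\rm op}\le\sum_{j<p}\binom tj(1-\gamma)^{t-j}\|M\|_{\rm F}^j\le\big(A^C(t+1)\big)^p(1-\gamma)^t .
\end{equation}
So $\E\|X_t\|_2^2\le A^{Cp}$ for $t\le3T$, uniformly in $\gamma$. By the chain rule, the Kullback--Leibler divergence between the original and damped laws up to time $2T$ is at most $\gamma^2A^{Cp}$. The same bound holds for the expected sum of squared differences between their conditional mean functions, evaluated along the trajectory.

Choose $\gamma=A^{-C'p}$ with $C'$ large. The two laws are then within $\delta/4$ in total variation. Except with probability $\delta/4$, the sum of squared differences is at most $\kappa^{-2}\le\Sigma_{ii}$. It suffices to treat the damped model with failure probability $\delta/2$.

\medskip\noindent\emph{The assumptions.} Extend the noise to $t\le0$, let $Y$ be the stationary solution of the damped recursion, and put $U=X-Y$. Assumption~\ref{as:clusters} holds. The sequence $U$ solves the noiseless recursion and is a function of $(Y_t)_{t\le0}$. By Cayley--Hamilton it satisfies Assumption~\ref{as:regular}(b), where $\Theta$ consists of $0$ and the frequencies of the nonzero eigenvalues of $M$.

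By~\eqref{eq:power}, there is $\kappa'=A^{Cp^2}$ such that $\Var Y_{j,t}\le\kappa'^2$ and, except with probability $\delta/4$, all $|U_{j,t}|\le\kappa'$ for $t\le3T$. Redefine $U=0$ on the exceptional event, which depends only on $(Y_t)_{t\le0}$. Then Assumption~\ref{as:range} holds with $\kappa'$, and every series is autoregressive with $\sigma_i^2=\Sigma_{ii}$.

By Cramer's rule,
\[
g_a(\omega)=\frac{P_a(\omega)}{\prod_\lambda|1-\lambda e(-\omega)|^2},
\]
where $\lambda$ ranges over the eigenvalues of $M$, and $P_a\ge0$ is a trigonometric polynomial of degree at most $p$. Suppose that $R|I|\le\dist(I,\Theta)$. Each function $|1-\lambda e(-\omega)|$ is $2\pi$-Lipschitz and is at least $2\dist(I,\Theta)$ on $I$. So it varies on $I$ by a factor of at most $1+\pi/R$. For $R\ge2p$, the denominator varies by a bounded factor and~\eqref{eq:nik} applies. This gives Assumption~\ref{as:regular}(a) with $R=Cp^2$.

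Apply Theorem~\ref{thm:main} with $R$, $\kappa'$ and $\delta/4$. Then $L=O(p^2\log A)$, and the corollary follows for a large enough $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that such a forecaster exists. Let $k=\lceil m^{2-\eta/2}\rceil$ and $w=k/T$, so that $w\le1/4$ for large $n$. Let $(s_t)$ be the centered stationary Gaussian process in $\R^n$ with spectral density $\Xi$ on $[-w,w]$ and zero elsewhere. For a given index $i$, and independent standard Gaussians $\xi_{j,t}$, define
\[
X_{i,t}=s_{i,t-1}+\xi_{i,t},\qquad X_{j,t}=s_{j,t}+T^{-1}\xi_{j,t}\quad(j\ne i).
\]
Run the forecaster on $X$ and compute
\[
W_i=\sum_{t=T+1}^{2T}(\widehat X_{i,t}-s_{i,t-1})^2 .
\]

\medskip\noindent\emph{Simulation from $O(k)$ samples.} On the times $-1,\dots,2T$, the covariance of $s$ is the Kronecker product of $\Xi$ with the known matrix $\Upsilon_{tt'}=\int_{-w}^we(\omega(t-t'))\,d\omega$. Since $|\omega t|\le2k$, a Taylor expansion of $e(\omega t)$ shows that $\Upsilon$ is within $n^{O(1)}e^{-k}$ of a matrix of rank $O(k)$. Keep its top $O(k)$ eigenpairs $(\upsilon_r,\varphi_r)$. From samples $\zeta_r\sim\mathsf N(0,\Xi)$, form $\sum_r\sqrt{\upsilon_r}\,\varphi_r(t)\zeta_r$. This can be coupled with $s$ up to a root-mean-square error of $n^{O(1)}e^{-k/2}$.

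Every coordinate of $X$ contains independent noise of standard deviation at least $1/T$. So the simulated and exact $X$ can be coupled to be equal with probability $1-o(1)$, and the two values of $\sqrt{W_i}$ then differ by $o(1)$ in probability. We analyze the exact process.

\medskip\noindent\emph{No spike.} Series $i$ is independent of the others. Its spectral density is $2$ on $[-w,w]$ and $1$ elsewhere. By the Kolmogorov--Szeg\H{o} formula, its prediction variance given the infinite past is $2^{2w}$. So, given all earlier observations, $s_{i,t-1}$ is Gaussian with variance at least $2^{2w}-1\ge w$. Each term of $W_i$ is therefore at most $w/400$ with probability at most $1/20$. If $W_i<k/800$, then at least half of the terms are that small. By Markov's inequality, this has probability at most $1/10$.

\medskip\noindent\emph{A spike with $x_i\ne0$.} Put $\beta_j=-x_j/x_i$ for $j\ne i$. The variable $s_{i,t}-\sum_j\beta_js_{j,t}=x^\T s_t/x_i$ has variance $2w/m^3$. Hence
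\begin{equation}\label{eq:close}
\E\sum_{t=0}^{2T}\Big(s_{i,t-1}-\sum_{j\ne i}\beta_jX_{j,t-1}\Big)^2\lesssim\frac k{m^3}+\frac mT=o(1).
\end{equation}
Consider the model in which series $i$ is replaced by $\sum_{j\ne i}\beta_jX_{j,t-1}+\xi_{i,t}$. Given $s$ and the other series, the two versions of series $i$ are Gaussian with identity covariance. By~\eqref{eq:close}, the two models are within $o(1)$ in total variation on the times $0,\dots,2T$.

The new model has the support of $x$ as one cluster and singletons elsewhere. Its variances are bounded by a constant. With $\Theta=\{\pm w\}$, each $g_a$ is a trigonometric polynomial of degree at most $2$ on each arc of $\Tor\setminus\Theta$. So~\eqref{eq:nik} gives Assumption~\ref{as:regular} with a universal $R$. Series $i$ is autoregressive, with $\sigma_i=1$ and $\|\beta\|_2\le\sqrt m$. The forecaster's guarantee and~\eqref{eq:close} now give $W_i\le2m^{2-\eta}+1=o(k)$ with probability at least $2/3-o(1)$.

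\medskip\noindent\emph{The test.} Repeat the simulation for every $i$ on $C\log n$ independent batches of samples. Declare a spike if, for some $i$, more than a third of the batches give $W_i<k/1000$. By Hoeffding's inequality and a union bound over $i$, the error probability is $o(1)$. The test runs in polynomial time and uses $O(k\log n)\le m^{2-\eta/3}$ samples. This contradicts Hypothesis~\ref{hyp}.
\end{proof}

\end{document}
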